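# Compression Energy Versus Transmission Energy for Correlated Sensor Data: An Exact Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless node collects jointly Gaussian samples from $N$ sensors, compresses them under a distortion constraint, and transmits the result. The node may run any compression program, at an energy cost proportional to the length of the program. We ask how long the program must be to reach a given rate. For a covariance matrix with a uniformly random eigenbasis, we prove a lower bound of $(\Theta-o(1))N^2$ nats, with $\Theta$ in closed form. The bound covers all nonlinear compressors, including those that compress $o(N/\log N)$ slots jointly. For regular spectra and distortions below the smallest eigenvalue, we show that $\Theta$ is the exact answer on an interval of rates above the rate-distortion limit. This determines the optimal division of power between compression and transmission when compression is sufficiently cheap. The main tool is an inequality between the entropy of a random vector and the covariance determinant of its pairwise products.

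## 1. Introduction

We study a node that receives one sample per slot from each of $N$ sensors and forwards the samples, within a prescribed distortion, over a fading link. The samples are correlated. A compressor that holds an accurate model of the correlation emits fewer bits, but it is a larger program and takes more energy to run. The goal is to find the smallest program for each rate, and then the rate that minimizes total power.

Neely and Sharma [2008] solve the control side of this problem. For a given table of compression options, they show that the minimum average power has the form $\min_r[h^*(r)+g^*(r)]$, where $h^*$ is the compression power and $g^*$ the transmission power needed at rate $r$. They approach this value with an online algorithm. Their theory takes the table as an input, so it does not say how small $h^*$ can be. Work in [Barr and Asanović 2006] measures particular compressors and finds memory access to be a major part of their energy. Work in [Castiglione et al. 2011] optimizes over assumed formulas for compression energy. Energy lower bounds from first principles are developed for channel coding in [Grover 2015].

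The two ends of the tradeoff are classical. A compressor that knows the covariance attains the rate-distortion function. One that knows nothing about it can quantize and hash, and loses at most half a bit per sample [Ziv 1985; Zamir 1996]. Work in [Kipnis and Reeves 2020] shows that a model-free spherical code acts like white Gaussian noise. The closest recent work is [Harbuzova et al. 2026], on the mirror problem where the decoder lacks a matrix that weights the distortion. It bounds the loss by $0.11$ bit when the matrix is not described at all, and notes that a description would involve order $N^2$ parameters. The idea of quantizing a family of codes appears in [Chou et al. 1996], for a fixed number of parameters.

The above work does not say what a description of order $N^2$ bits can buy. The difficulty is the converse, since a program need not store a matrix or act linearly. In this paper we show that, in the range stated in the abstract, the minimum program length is

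$$\frac{N^2}{2}\,[\Lambda(\mu)-\Lambda(\beta)]+o(N^2),\qquad \Lambda(\rho)\triangleq\iint\log|x-x'|\,\rho(dx)\rho(dx').$$

Here $\mu$ is the spectrum of the inverse covariance, and $\beta$ is an inverse Marchenko–Pastur law fixed by the rate and the distortion. The expression has the form of Shannon's [1959] lower bound, with Voiculescu's [1993] free entropy in place of differential entropy. We know of no earlier exact tradeoff between compressor size and rate for this source.

The converse rests on one observation. Whatever the compressor does, the receiver's posterior is an exponential family in the inverse covariance. We prove that a posterior of high entropy must be sensitive to this parameter. A single program can therefore serve only a small volume of covariance matrices.

Section 2 describes the model and Section 3 states the results. Section 4 develops the compression algorithm, and Section 5 proves the lower bound. Examples are given in Section 6.

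## 2. System Model

Logarithms are natural, and the length $|k|$ of a binary string $k$ is measured in nats. For vectors and matrices, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The differential entropy $h(\cdot)$ of a symmetric matrix is that of its entries on and above the diagonal.

Every slot the node receives a *frame* with distribution $\mathcal N(0,J^{-1})$ on $\mathbb R^N$. Frames are independent given $J$. The matrix $J$ describes the deployment and is drawn once. Its eigenbasis is Haar distributed. Independently, its eigenvalues are i.i.d. with a law $\mu$ that has a bounded density on $[a,b]$, where $0<a<b$. Define

$$R(D)\triangleq\frac12\int\log\frac1{Dx}\,\mu(dx).$$

For $D\le 1/b$, this is the rate-distortion function per sample when both ends know $J$.

### 2.1 Compression Options

The node compresses a batch of $T$ frames at a time, written as an $N\times T$ matrix $X$. We allow any $T=T_N=o(N/\log N)$. The case $T=1$ is the one treated by Neely and Sharma.

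A *processor* is a prefix-free set of *programs* $k$, each with a measurable, possibly randomized map from $X$ to a prefix-free message $M$. The processor is arbitrary, except that it is fixed before $J$ is drawn. A *design* consists of:

- a processor;
- a possibly randomized rule that selects $k$ from $J$, without seeing $X$;
- a receiver that forms an estimate $\hat X$ from $(M,k,J)$.

**Definition 1.** A triple $(\theta,r,D)$ is *achievable* if some sequence of designs satisfies

$$\limsup_{N\to\infty}\frac{\mathbb E|k|}{N^2}\le\theta,\qquad \limsup_{N\to\infty}\frac{\mathbb E|M|}{NT}\le r,\qquad \limsup_{N\to\infty}\frac{\mathbb E|X-\hat X|^2}{NT}\le D.$$

The expectations include $J$. The *minimum program length* $\theta^*(r,D)$ is the infimum of the achievable $\theta$.

### 2.2 Transmission and the Control Objective

Running program $k$ on one batch takes energy $\kappa|k|$. Let $Ng(r)$ be the minimum average power at which the link carries $Nr$ nats per slot. As in [Neely and Sharma 2008], $g$ is convex and non-decreasing. We hold $c\triangleq\kappa N/T$ fixed as $N$ grows. The optimization problem of their Theorem 3, taken per sensor and over all designs, becomes

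$$P^*(c)\triangleq\inf_r\,[\,c\,\theta^*(r,D)+g(r)\,].\tag{1}$$

### 2.3 Discussion of the System Model

Controllers that switch programs in response to queue backlog, channel states or past data are covered. Their choice is independent of the current batch given $J$, so a batch picked uniformly from a finite horizon defines a design with the same averages.

We charge only for the part of the compressor that depends on the deployment, such as its coefficients, network weights or wiring. Arithmetic and fixed tables are free. Our lower bound is thus a storage bound for every implementation, and an energy bound for those that fetch their program once per batch. The matching upper bound is an existence result, and we do not claim that its processor is efficient.

## 3. Minimum Average Power

### 3.1 The Function $\theta^*(r,D)$

For $0<y<1$, let $\mathrm{MP}_y$ be the Marchenko–Pastur law of mean one. It has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi yx)$ between $x_\pm=(1\pm\sqrt y)^2$. Let $\beta_{y,D}$ be its image under $x\mapsto 1/(Dx)$. Define

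$$\varepsilon(y)\triangleq\frac12+\frac{1-y}{2y}\log(1-y),$$

$$\psi(y)\triangleq\frac12\log y+1+\frac1{2y}+\frac{(1-y)(1+3y)}{2y^2}\log(1-y).$$

The function $\varepsilon$ increases from $0$ to $1/2$. The following integrals are checked in Appendix A:

$$\int x^{-1}d\beta_{y,D}=D,\qquad\int\log x\,d\beta_{y,D}=2\varepsilon(y)-\log D,\qquad\Lambda(\beta_{y,D})=\psi(y)-\log D.\tag{2}$$

Put

$$\Theta(y,D)\triangleq\tfrac12\,[\Lambda(\mu)+\log D-\psi(y)].$$

We write $\boxplus$ for free additive convolution.

**Theorem 1.** (Minimum Program Length) Let $D>0$, $0<y<1$ and $r_y=R(D)+\varepsilon(y)$.

(a) For every rate $r$,

$$\theta^*(r,D)\ge\Theta(y,D)-(1+1/y)(r-r_y).\tag{3}$$

(b) We have $\theta^*(r_y,D)=\Theta(y,D)$ whenever

$$\mu=\beta_{y,D}\boxplus\nu\quad\text{for some compactly supported law $\nu$ on }(-\infty,0].\tag{4}$$

(c) If $D<1/b$, then $\theta^*(r_y,D)-\Theta(y,D)\to0$ as $y\to0$, whether or not (4) holds.

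We prove parts (b) and (c) in Section 4, and part (a) in Section 5.

The next theorem shows that (4) is a common situation. Call $\mu$ *regular* if its density is $p(x)\sqrt{(x-a)(b-x)}$, with $p$ real-analytic and positive on $[a,b]$.

**Theorem 2.** (Range of Exactness)

(a) If $\mu$ is regular and $D<1/b$, there is a $y_1>0$ such that (4) holds for all $y\le y_1$.

(b) If $\mu$ is a semicircle law of variance $\gamma^2$ and $0<u_0<1$, then (4) holds for all sufficiently small $D$ and all $y\le u_0\gamma^2D^2$.

*Proof.* See Appendix B. ∎

For small $y$ we have

$$\varepsilon(y)=y/4+O(y^2),\qquad\psi(y)=\tfrac12\log y-\tfrac14+O(y).\tag{5}$$

Thus, near the rate-distortion limit, each halving of the excess rate costs another $N^2/4$ bits of program. The formula does not involve $T$. Batching spreads the cost of the program over more frames, but it does not shorten the program.

Part (a) also applies to hardwired compressors. By the usual count, a circuit with $G$ two-input gates and at most $n\le G$ inputs and outputs is specified by $G\log G+O(G+n\log G)$ nats. If $n=o(N^2/\log N)$, rate $r_y$ therefore requires a budget of at least $(\Theta-o(1))N^2/(2\log N)$ gates.

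### 3.2 The Optimal Balance

**Theorem 3.** (Minimum Average Power) Let $\mu$ be regular and $D<1/b$. Suppose $g$ is differentiable near $R(D)$, with $s\triangleq g'(R(D))>0$. For all sufficiently small $c>0$,

$$P^*(c)=c\,\Theta(y,D)+g(r_y),\qquad\text{where $y$ solves}\quad c(1+1/y)=g'(r_y).\tag{6}$$

In particular, as $c\to0$,

$$P^*(c)=g(R(D))+\frac c4\Big[\log\frac{sD^2}{c}+2\Lambda(\mu)+\frac32\Big]+o(c).\tag{7}$$

*Proof.* In the equation for $y$, the left side decreases from infinity. The right side is continuous and non-decreasing for small $y$, with limit $s$ at zero. For small $c$ there is hence a solution $y\sim c/s$, and it lies below $y_1$.

Add $c$ times (3) to the tangent inequality $g(r)\ge g(r_y)+g'(r_y)(r-r_y)$. The terms in $r$ cancel, so (1) is at least the value in (6). Theorems 1(b) and 2(a) show that this value is attained. Substituting (5) gives (7). ∎

Since $c=\kappa N/T$, the excess power falls like $(\log T)/T$ in the batching delay. At the optimum, the transmission energy spent above the rate-distortion limit is asymptotically $\kappa N^2/4$ per batch, regardless of the spectrum or the channel.

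## 4. The Compression Algorithm

The program stores a positive semidefinite matrix $K$, chosen from a codebook. Node and receiver share a lattice $\mathcal L$, a dither vector $Z$ and a hash function. This is the dithered quantizer of [Ziv 1985; Zamir and Feder 1996], followed by the binning of [Wyner and Ziv 1976]. The new element is the choice of $K$. Fix $\delta>0$ and put $H=I+K^{1/2}J^{-1}K^{1/2}$.

*The Compression and Transmission Algorithm:*

*Compression:* For each frame $x$, find the point $Q\in\mathcal L$ nearest to $K^{1/2}x+Z$. Place a hash of $Q$, of length $N(r_y+4\delta)$ nats, in the queue.

*Transmission:* Serve the queue with the transmission rule of [Neely and Sharma 2008]. For input rates below the link's maximum, it comes within $O(1/V)$ of the minimum power with $O(V)$ backlog, where $V$ is their control parameter.

*Reconstruction:* List the points $u\in\mathcal L-Z$ with $u^\top H^{-1}u\le(1+\delta)N$. If exactly one of them gives $u+Z$ the received hash value, output $J^{-1}K^{1/2}H^{-1}u$. Otherwise output zero.

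### 4.1 Performance Analysis

We say that a random matrix has *limiting spectrum* $\rho$ if its eigenvalues stay in a fixed bounded interval and their empirical law converges weakly to $\rho$ in probability.

**Lemma 1.** Let $K\succeq0$ be jointly distributed with $J$. Suppose that $J+K$ has limiting spectrum $\beta_{y,D}$ and that $\limsup I(J;K)/N^2\le\theta$. Then $(\theta,r_y,D)$ is achievable.

*Proof.* We use the strong functional representation lemma [Li and El Gamal 2018]. It writes $K$ as a function of $J$ and of a seed independent of $J$, with conditional entropy given the seed at most $I(J;K)+\log(I(J;K)+1)+O(1)$. A prefix code for $K$ given the seed is then a program of mean length at most $\theta N^2+o(N^2)$.

By [Zamir and Feder 1996], for some fixed $\ell$ there is a lattice in $\mathbb R^\ell$ whose Voronoi cell has volume at least $(2\pi e)^{\ell/2}e^{-\delta\ell}$, and on whose cell the uniform law has covariance $I$. Let $\mathcal L$ be a product of copies of this lattice, with $\sqrt{12}\,\mathbb Z$ on any leftover coordinates. Take $Z$ uniform on the cell of $\mathcal L$, and take a uniformly random hash function.

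Then $U=Q-Z$ equals $K^{1/2}x$ plus an independent vector that is uniform on the cell. Given $(J,K)$, its covariance is $H$. The form $U^\top H^{-1}U$ has mean $N$. Its variance is $O(N)$, since it is a quadratic form of bounded operator norm in independent centered blocks with bounded size and bounded fourth moments. So $U$ is on the receiver's list with probability $1-o(1)$.

The mean list size over $Z$ is the volume of the ellipsoid divided by that of the cell. For large $N$ this is at most $(\det H)^{1/2}e^{2\delta N}$. By (2),

$$\frac1{2N}\log\det H=\frac1{2N}[\log\det(J+K)-\log\det J]\to r_y$$

in probability. With probability $1-o(1)$ the list thus has at most $e^{N(r_y+3\delta)}$ points, and the hash identifies $U$.

The linear estimate from $U$ has error covariance $(J+K)^{-1}$, and $\mathbb E\operatorname{tr}(J+K)^{-1}/N\to D$ by (2). The receiver's output always has squared norm $O(N)$, so decoding failures add $o(N)$ to the distortion.

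It remains to fix the seed, dither and hash function. By Carathéodory's theorem, the mean pair (program length, distortion) is a mixture of its values at three realizations. We build these three into the processor and select one with two more program bits. Letting $\delta\to0$ slowly with $N$ completes the proof. ∎

To evaluate $I(J;K)$ we use a standard fact, proved in Appendix A. Define

$$c_N\triangleq\frac{N^2}4\log\frac{2\pi}N+\frac{3N^2}8.$$

**Lemma 2.** If an orthogonally invariant random symmetric matrix $B$ has a density and limiting spectrum $\rho$, then $\limsup\,(h(B)-c_N)/N^2\le\Lambda(\rho)/2$. If its eigenvalues are i.i.d. with law $\rho$, and $\rho$ has a bounded density, then

$$h(B)=c_N+N^2\Lambda(\rho)/2+O(N\log N).$$

We also use asymptotic freeness [Voiculescu 1991; Collins and Śniady 2006]. The sum of two independent orthogonally invariant matrices with limiting spectra $\rho$ and $\rho'$ has limiting spectrum $\rho\boxplus\rho'$.

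### 4.2 Proof of Theorem 1(b) and (c)

Write $\beta=\beta_{y,D}$. Let $B$ be orthogonally invariant, with i.i.d. eigenvalues of law $\beta$.

For (b), let $K$ be orthogonally invariant and independent of $B$, where $-K$ has i.i.d. eigenvalues of law $\nu$. Then $K\succeq0$, and $J'=B-K$ has limiting spectrum $\mu$. Lemma 2 and (2) give

$$I(J';K)=h(J')-h(B)\le N^2\Theta(y,D)+o(N^2).$$

Keep the eigenvectors of $J'$, and replace its ordered eigenvalues by the order statistics of a fresh sample from $\mu$. The result $J$ has the law specified in Section 2. Data processing gives $I(J;K)\le I(J';K)$. Also $\mathbb E|J-J'|^2=o(N)$, so $J+K=B+(J-J')$ has limiting spectrum $\beta$ by the Hoffman–Wielandt inequality. Lemma 1 yields $\theta^*(r_y,D)\le\Theta(y,D)$. Part (a) gives the reverse inequality.

For (c), take $B$ independent of $J$ and put $K=B-J$. This is positive semidefinite once $Db(1+\sqrt y)^2\le1$. Let $\rho_y$ be its limiting spectrum. Since $I(J;K)=h(K)-h(B)$, Lemmas 1 and 2 give

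$$\theta^*(r_y,D)\le\Theta(y,D)+\tfrac12[\Lambda(\rho_y)-\Lambda(\mu)].$$

As $y\to0$, the law $\rho_y$ converges to a shifted reflection of $\mu$. The functional $\Lambda$ is upper semicontinuous on laws supported in a fixed interval, so the bracket has limit superior at most zero. Together with (a), this proves (c). ∎

## 5. A Lower Bound for All Compressors

### 5.1 Entropy and Pairwise Products

For a random $N\times T$ matrix $X$ with rows $x_1,\dots,x_N$, define

$$\tau(X)\triangleq(x_i\cdot x_j)_{i<j},\qquad\Phi\triangleq\frac1T\operatorname{Cov}\tau(X),\qquad\mathcal E\triangleq\frac1{2\pi e}\exp\frac{2h(X)}{NT}.$$

Thus $\mathcal E$ is the entropy power of $X$. If the entries are i.i.d. centered Gaussians, then $\log\det\Phi=N(N-1)\log\mathcal E$. The next lemma shows that, to leading order, no law of the same entropy has a smaller determinant.

**Lemma 3.** Let $N\ge T+2$ and $0<\eta\le1$. Let $X$ have a bounded density and finite fourth moments, and put $L=(1+\mathbb E|X|^2)/\eta$. Then

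$$\log\det(\Phi+\eta I)\ge N(N-T-1)\log\mathcal E-C_0NT\log(NL),$$

where $C_0$ is an absolute constant.

*Proof.* Let $\tilde h$ denote differential entropy minus $\frac12\log(2\pi e)$ per coordinate. The entropies of all sets of rows are finite by the hypotheses.

Let $Y_j$ be the $j\times T$ matrix of the first $j$ rows. Split $\tau(X)$ into the blocks $Y_jx_{j+1}\in\mathbb R^j$, for $1\le j<N$. The determinant of $\Phi+\eta I$ is the product of the determinants of its successive Schur complements. All blocks before the $j$th are functions of $Y_j$, and linear prediction is no better than conditional expectation. Hence the $j$th Schur complement dominates

$$G_j\triangleq\frac1T\,\mathbb E[Y_jA_jY_j^\top]+\eta I,\qquad A_j\triangleq\operatorname{Cov}(x_{j+1}\mid Y_j).$$

Fix $j>T$ and put $Z=G_j^{-1/2}Y_j$. Then $\mathbb E|Z|^2\le L$ and $\mathbb E\operatorname{tr}(A_jZ^\top Z)\le jT$. The arithmetic-geometric mean inequality and Jensen's inequality give

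$$\mathbb E\log\det A_j+\mathbb E\log\det(Z^\top Z/j)\le0.$$

Gaussian laws maximize entropy for a given covariance, so

$$\mathbb E\log\det(Z^\top Z/j)\le-2\tilde h(x_{j+1}\mid Y_j).\tag{8}$$

Now compare the law of $Z$ with the density on $j\times T$ matrices proportional to $\det(z^\top z)^{-(j-T)/2}e^{-|z|^2/(2L)}$. By the Wishart integral [Muirhead 1982, Section 2.1], its normalizing constant is

$$\pi^{jT/2}(2L)^{T^2/2}\,\frac{\Gamma_T(T/2)}{\Gamma_T(j/2)},\qquad\text{where }\ \Gamma_T(v)=\pi^{T(T-1)/4}\prod_{i=0}^{T-1}\Gamma(v-i/2).$$

By Stirling's formula, the logarithm of this constant is $\frac{jT}2\log\frac{2\pi e}j+O(T^2\log(NL))$. Entropy is at most cross-entropy, and hence

$$\tilde h(Z)\le\frac{j-T}2\,\mathbb E\log\det(Z^\top Z/j)+O(T^2\log(NL)).$$

Substitute (8) and $\tilde h(Z)=\tilde h(Y_j)-\frac T2\log\det G_j$. This gives

$$\frac T2\log\det G_j\ge\tilde h(Y_j)+(j-T)\,\tilde h(x_{j+1}\mid Y_j)-O(T^2\log(NL)).$$

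The two entropy terms equal $(j-T)\tilde h(Y_{j+1})-(j-T-1)\tilde h(Y_j)$. Their sum over $T<j<N$ telescopes to $(N-T-1)\tilde h(X)$, and $\tilde h(X)=\frac{NT}2\log\mathcal E$. For $j\le T$ we use $G_j\succeq\eta I$, which the error term absorbs. ∎

### 5.2 Proof of Theorem 1(a)

**Lemma 4.** Let $W$ be a discrete random variable of finite entropy such that

$$\Pr[W=w\mid X,J]=q_w(X)\,u_w(J),\qquad 0\le q_w\le1.\tag{9}$$

Suppose $I(X;W\mid J)\le NTr$ and $\mathbb E|X-\mathbb E[X\mid J,W]|^2\le NTD$. Then, for each $0<y<1$,

$$I(J;W)\ge N^2\big[\Theta(y,D)-(1+1/y)(r-r_y)\big]-O(NT\log N).$$

The implied constant depends only on $\mu,r,D$ and $y$.

*Proof.* Put $\eta=N^{-2}$ and $\epsilon=r-R(D)$. For a symmetric matrix, the subscripts $d$ and $o$ denote its entries on and above the diagonal, respectively.

*Step 1: The posterior.* Given $J$ and $W=w$, the batch has density proportional to

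$$q_w(X)\exp\big(-\tfrac12\operatorname{tr}X^\top JX\big).\tag{10}$$

This density is bounded and has all moments. Write $\langle\cdot\rangle$ for expectation under it, and let $\Phi$ and $\mathcal E$ refer to it. Put $\bar X=\langle X\rangle$ and $C=\langle(X-\bar X)(X-\bar X)^\top\rangle/T$. Then

$$\mathbb E\operatorname{tr}C\le ND,\qquad\mathbb E\log\mathcal E\ge\log D-2\epsilon,\qquad\log\det C\ge N\log\mathcal E.\tag{11}$$

The first inequality is the distortion constraint. The second follows from $h(X\mid J,W)\ge h(X\mid J)-NTr$. The third follows from the Gaussian entropy bound for each column and the concavity of $\log\det$.

*Step 2: A change of variables.* Fix $w$ and $J_d$, and consider the map

$$J_o\mapsto\Psi\triangleq\eta J_o-\langle\tau(X)\rangle/T$$

on the convex set where $J\succ0$. The exponent in (10) depends on $J_o$ through $-J_o\cdot\tau(X)$. The derivative of the map is therefore $\Phi+\eta I$. This is positive definite, so the map is injective, and

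$$h(J_o\mid J_d,W)=h(\Psi\mid J_d,W)-\mathbb E\log\det(\Phi+\eta I).$$

Apply Lemma 3 to the posterior. Since $\mathbb E\langle|X|^2\rangle\le NT/a$, its error term has mean $O(NT\log N)$ by Jensen's inequality. Also $h(J_d\mid W)\le N\log(b-a)$. With (11) we obtain

$$h(J\mid W)\le h(\Psi)+N^2(2\epsilon-\log D)+O(NT\log N).\tag{12}$$

*Step 3: The entropy of $\Psi$.* We have $\langle\tau(X)\rangle/T=(C+\bar X\bar X^\top/T)_o$. To remove the mean, round each entry of $\bar X$ to the grid $\eta\mathbb Z$ and call the result $\tilde X$. Its Shannon entropy is $O(NT\log N)$, because $\mathbb E|\bar X|^2\le NT/a$. Define

$$\Delta=\frac{\bar X\bar X^\top-\tilde X\tilde X^\top}T-\eta J,\qquad S=C+\Delta+\|\Delta\|I+\operatorname{diag}(U_1,\dots,U_N),$$

where the $U_i$ are fresh independent uniform variables on $[0,\eta]$. Then $S\succeq C$. Since $|\bar X-\tilde X|\le\eta\sqrt{NT}$, we have $\mathbb E\|\Delta\|=O(1/N)$, and so $\mathbb E\operatorname{tr}S\le ND+O(1)$.

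Given $\tilde X$, the vector $S_o$ is a translate of $-\Psi$. The variables $U_i$ ensure that $h(S_d\mid S_o)\ge N\log\eta$. Hence

$$h(\Psi)\le h(S_o)+O(NT\log N)\le h(S)+O(NT\log N).\tag{13}$$

Put $n=N/y$, which is at least $N+1$ for large $N$. The cross-entropy of $S$ against the Wishart density with $n$ degrees of freedom and mean $DI$ gives

$$h(S)\le-\frac{n-N-1}2\,\mathbb E\log\det S+\frac n{2D}\,\mathbb E\operatorname{tr}S+\frac{nN}2\log\frac{2D}n+\log\Gamma_N(n/2).\tag{14}$$

By (11), $-\mathbb E\log\det S\le N(2\epsilon-\log D)$. Stirling's formula gives

$$\log\Gamma_N\Big(\frac n2\Big)=\frac{N^2}4\log\pi+\frac{2nN-N^2}4\Big(\log\frac n2-\frac32\Big)-\frac{(n-N)^2}4\log(1-y)+O(N\log N).\tag{15}$$

*Step 4: Combining the bounds.* From (12)–(15),

$$\frac{h(J\mid W)-c_N}{N^2}\le\Big(1+\frac1y\Big)\epsilon-\frac12\log D+\frac14\log y-\frac1{4y}-\frac{(1-y)^2}{4y^2}\log(1-y)+O\Big(\frac{T\log N}N\Big).$$

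By the definitions of $\varepsilon$ and $\psi$, the main term equals

$$\tfrac12[\psi(y)-\log D]+(1+1/y)(r-r_y).$$

Lemma 2 gives $h(J)=c_N+N^2\Lambda(\mu)/2+O(N\log N)$. Subtracting proves the lemma. ∎

Now let $(\theta,r,D)$ be achievable, and take $W=(k,M)$. Condition (9) holds because $k$ is selected from $J$, and $M$ is then computed from $k$ and $X$. The prefix conditions give

$$I(X;W\mid J)\le\mathbb E|M|,\qquad I(J;W)\le\mathbb E|k|+\mathbb E|M|=\mathbb E|k|+O(NT).$$

Apply Lemma 4 with $r+\delta$ and $D+\delta$, and divide by $N^2$. Letting $N\to\infty$ and then $\delta\to0$ proves (3). ∎

The transcript of any interactive protocol between a party holding $X$ and a party holding $J$ also satisfies (9). So (3) remains true if $\theta$ counts, in addition to the program, any feedback that the receiver sends while the batch is being compressed.

## 6. Examples

### 6.1 Scenario I: Sensors Observing Many Events

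Suppose the sensors observe $N/y_0$ independent Gaussian events through i.i.d. Gaussian gains, where $y_0<1$. After normalization, the covariance has limiting spectrum $\mathrm{MP}_{y_0}$. We therefore take $\mu=\beta_{y_0,1}$, which is regular. For $D<(1-\sqrt{y_0})^2$ and $y\le y_1$, Theorems 1 and 2 give

$$\theta^*\big(R(D)+\varepsilon(y),D\big)=\tfrac12\,[\psi(y_0)-\psi(y)+\log D].$$

### 6.2 Scenario II: Random Pairwise Couplings

A Gaussian field with weak i.i.d. couplings has a semicircular $\mu$. Let $\gamma^2$ be its variance, so that $\Lambda(\mu)=\log\gamma-\frac14$. Theorem 2(b), the expansions (5), and monotonicity of $\theta^*$ in $r$ give, for every $u>0$,

$$\lim_{D\to0}\theta^*\Big(R(D)+\frac{u\gamma^2D^2}4,\;D\Big)=\frac14\max\Big[\log\frac1u,\;0\Big].$$

At low distortion the exact range thus fills out the whole tradeoff curve, down to $\theta^*=0$.

## 7. Conclusion

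This paper replaces a given table of compression options by the set of all programs, and finds the resulting compression cost for Gaussian data with a generic eigenbasis. In the exact range, one stored matrix, a lattice quantizer and a hash function need no more program than any nonlinear or interactive method. The lower bound holds at all rates and distortions, but we have not determined $\theta^*$ exactly when (4) fails. It also remains open whether the optimum can be attained by a processor whose own arithmetic is cheap.

## Appendix A – Proof of Lemma 2 and Equation (2)

The density of the ordered eigenvalues $\lambda$ of $B$ is $\pi^{N^2/2}\,\Gamma_N(N/2)^{-1}\prod_{i<j}|\lambda_i-\lambda_j|$ times the density of $B$ at $\operatorname{diag}\lambda$ [Muirhead 1982, Theorem 3.2.17]. Formula (15) also holds at $y=1$, with the term in $\log(1-y)$ omitted. Therefore

$$h(B)=c_N+h(\lambda)+\sum_{i<j}\mathbb E\log|\lambda_i-\lambda_j|+O(N\log N).$$

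The eigenvalues are bounded, so $h(\lambda)\le O(N)$. For the first claim, replace the logarithm by $\max[\log,-L]$, use weak convergence, and let $L\to\infty$. For i.i.d. eigenvalues with a bounded density, $|h(\lambda)|=O(N\log N)$ and each summand equals $\Lambda(\rho)$. This proves Lemma 2.

For (2), write $x=1+y+2\sqrt y\cos\phi$. Under $\mathrm{MP}_y$, the angle has density $2\sin^2\phi/(\pi x)$ on $(0,\pi)$. Expanding $1/x$ as a Poisson kernel gives

$$\mathbb E\cos\phi=-\frac{\sqrt y}2,\qquad\mathbb E\cos j\phi=-\frac{(1-y)(-\sqrt y)^{j-2}}2\quad(j\ge2).$$

Insert these moments in the expansions

$$\log x=-2\sum_{j\ge1}\frac{(-\sqrt y)^j\cos j\phi}j,\qquad\log|x-x'|=\frac12\log y-2\sum_{j\ge1}\frac{\cos j\phi\,\cos j\phi'}j.$$

We find $\mathbb E\log x=-2\varepsilon(y)$ and

$$\Lambda(\mathrm{MP}_y)=\frac12\log y-1+\frac1{2y}+\frac{(1-y)^2}{2y^2}\log(1-y).$$

Since $\log|1/x-1/x'|=\log|x-x'|-\log x-\log x'$, we have

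$$\Lambda(\beta_{y,D})=\Lambda(\mathrm{MP}_y)+4\varepsilon(y)-\log D=\psi(y)-\log D.\qquad∎$$

## Appendix B – Proof of Theorem 2

We use the perturbation idea of [Bercovici and Voiculescu 1995]. For a compactly supported law $\rho$, let $G_\rho(z)=\int(z-x)^{-1}\rho(dx)$, and let $\mathcal R_\rho(v)=G_\rho^{-1}(v)-1/v$ near $v=0$. The transform $\mathcal R$ determines the law and is additive under $\boxplus$.

The Marchenko–Pastur equation is $yzG^2-(z+y-1)G+1=0$. Under $x\mapsto1/x$ it becomes $yv\mathcal R^2-(1-y)\mathcal R+1=0$. After scaling, $\beta=\beta_{y,D}$ therefore has

$$\mathcal R_\beta(v)=\frac2{D\big[1-y+\sqrt{(1-y)^2-4yv/D}\,\big]}.\tag{16}$$

**Lemma 5.** Let $d,\delta>0$ and $t\in\mathbb R$. Let $F$ and $E$ be analytic on $|\zeta|<1+2\delta$ and real on the real axis. Suppose that $F(\zeta)=\zeta/d+O(\zeta^2)$ at zero, and that $\operatorname{Im}F$ has the sign of $\operatorname{Im}\zeta$. Put

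$$\omega(\zeta)=t+d(\zeta+1/\zeta)+E(\zeta).$$

If $\sup|E|/d$ is small enough in terms of $\delta$, there is a law $\nu$ with $G_\nu(\omega(\zeta))=F(\zeta)$ near $\zeta=0$. It is supported within distance $(2+o(1))d$ of $t$, as $\sup|E|/d\to0$.

*Proof.* We have

$$\frac{\operatorname{Im}\omega}{\operatorname{Im}\zeta}=d\,(1-|\zeta|^{-2})+\frac{\operatorname{Im}E}{\operatorname{Im}\zeta}.$$

The last term extends smoothly across the real axis. By Cauchy's estimates, it is small in $C^1$ on $|\zeta|\le1+\delta$. The right side therefore increases along each ray, and vanishes on a closed curve near the unit circle.

On this curve $\omega$ is real, and its image is an interval $\mathcal I$ close to $[t-2d,t+2d]$. Inside the curve, $\operatorname{Im}\omega$ and $\operatorname{Im}\zeta$ have opposite signs, and $\omega$ has one simple pole. By the argument principle, $\omega$ takes each value outside $\mathcal I$ exactly once there.

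The function $F\circ\omega^{-1}$ is thus analytic off $\mathcal I$ and real on $\mathbb R\setminus\mathcal I$. It maps the upper half-plane to the lower one, and behaves like $1/z$ at infinity. Hence it equals $G_\nu$ for a probability law $\nu$ on $\mathcal I$. ∎

*Proof of Theorem 2(a).* Put $m=(a+b)/2$, $d=(b-a)/4$ and $z(\zeta)=m+d(\zeta+1/\zeta)$. Define $F(\zeta)=G_\mu(z(\zeta))$ for $|\zeta|<1$. Near the unit circle,

$$F(\zeta)=2\pi d\,\zeta\,p(z)-\int_a^b\frac{p(z)-p(x)}{z-x}\sqrt{(x-a)(b-x)}\,dx,$$

so $F$ extends analytically across the circle. The ratio $\operatorname{Im}F/\operatorname{Im}\zeta$, extended by continuity, is positive inside the disc. On the circle it equals $2\pi d\,p(z)>0$. It is therefore positive on a slightly larger disc, on which $F$ is also bounded.

Set $\omega=z-\mathcal R_\beta(F)$. By (16), $\mathcal R_\beta\to1/D$ uniformly on bounded sets as $y\to0$. So Lemma 5 applies for small $y$, with $t=m-1/D$. The identity $G_\nu(\omega)=G_\mu(z)$ says that $\mathcal R_\nu=\mathcal R_\mu-\mathcal R_\beta$. The support of $\nu$ lies below $b-1/D+o(1)$, which is negative for small $y$. This proves (4). ∎

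*Proof of Theorem 2(b).* Here $\mathcal R_\mu(v)=m+\gamma^2v$, where $m$ is the mean. Write $y=u\gamma^2D^2$ with $u\le u_0$. By (16),

$$\mathcal R_\beta(v)=1/D+u\gamma^2v+O(D),$$

uniformly in $u$ and in bounded $v$. Take $d=\gamma\sqrt{1-u}$ and $F(\zeta)=\zeta/d$, and set

$$\omega=1/F+\mathcal R_\mu(F)-\mathcal R_\beta(F)=m-1/D+d(\zeta+1/\zeta)+O(D).$$

For small $D$, Lemma 5 gives a law $\nu$ on the negative axis with $\mathcal R_\nu=\mathcal R_\mu-\mathcal R_\beta$. ∎

## References

Barr, K. C. and Asanović, K. 2006. Energy-aware lossless data compression. *ACM Trans. Comput. Syst.* 24, 3.

Bercovici, H. and Voiculescu, D. 1995. Superconvergence to the central limit and failure of the Cramér theorem for free random variables. *Probab. Theory Related Fields* 103.

Castiglione, P., Simeone, O., Erkip, E., and Zemen, T. 2011. Energy management policies for energy-neutral source-channel coding. arXiv:1103.4787.

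Chou, P. A., Effros, M., and Gray, R. M. 1996. A vector quantization approach to universal noiseless coding and quantization. *IEEE Trans. Inf. Theory* 42, 4.

Collins, B. and Śniady, P. 2006. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.

Grover, P. 2015. Information friction and its implications on minimum energy required for communication. *IEEE Trans. Inf. Theory* 61, 2.

Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. 2026. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

Kipnis, A. and Reeves, G. 2020. Gaussian approximation of quantization error for estimation from compressed data. arXiv:2001.03243.

Li, C. T. and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 11.

Muirhead, R. J. 1982. *Aspects of Multivariate Statistical Theory.* Wiley.

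Neely, M. J. and Sharma, A. 2008. Dynamic data compression with distortion constraints for wireless transmission over a fading channel. arXiv:0807.3768.

Shannon, C. E. 1959. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.* 7.

Voiculescu, D. 1991. Limit laws for random matrices and free products. *Invent. Math.* 104.

Voiculescu, D. 1993. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* 155.

Wyner, A. D. and Ziv, J. 1976. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory* 22, 1.

Zamir, R. 1996. The rate loss in the Wyner–Ziv problem. *IEEE Trans. Inf. Theory* 42, 6.

Zamir, R. and Feder, M. 1996. On lattice quantization noise. *IEEE Trans. Inf. Theory* 42, 4.

Ziv, J. 1985. On universal quantization. *IEEE Trans. Inf. Theory* 31, 3.
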